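# Nested Approximations for Edge-Colored Clustering with Multicolored Hyperedges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft-penalized edge-colored clustering resolves conflicts between colored hyperedges by deleting hyperedges or, at a tunable penalty, nodes. A sequence of solutions is *nested* if raising the penalty only deletes more hyperedges and only restores nodes. We study the generalization in which each hyperedge has a list of acceptable colors, out of $k\ge2$, and determine what nestedness costs. Our polynomial-time lower bounds assume the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{RP}$. Under these assumptions, the best ratio for a single penalty is $k-1$. We prove that the best expected ratio of a polynomial-time nested algorithm is exactly $e(k-1)$, for every $k$. If all solutions must meet the bound with certainty, the best ratio in expected polynomial time is $(e+o(1))k$. With unlimited time, the two optimal ratios are exactly $e$ and $4$. For lists of at most $s$ colors and unrestricted $k$, we show under the same assumptions that the optimal ratio for a single penalty is $s+1$.

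## 1 Introduction

Edge-colored clustering (ECC) groups the nodes of a hypergraph according to the categories of the interactions they take part in [1]. Sairam, Yalam, and Veldt [17] recently added outliers to this framework. Their problem, SPECC, allows nodes to be deleted at a price scaled by a parameter $\gamma$. Ranking outliers by the largest $\gamma$ at which they are deleted makes sense only if the solutions for different $\gamma$ are nested, and they give a nested 3-approximation. They point out that it is unclear which ratios nested algorithms can attain, even with unlimited time. They also propose allowing hyperedges to have several colors, since many interactions belong to more than one category.

**Our work: the cost of nestedness with multicolored hyperedges.** We give each hyperedge a list of colors. It is satisfied if all of its surviving nodes receive the same color and this color is on its list. The table shows the ratios for this problem with $k\ge2$ colors. Throughout, $e$ is Euler's number.

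| Guarantee | Efficient algorithm | Lower bound for efficient algorithms | Optimum with unlimited time |
|---|---|---|---|
| One penalty | $k-1$ | $k-1$ (see [6, 13]) | $1$ |
| Nested, in expectation | $e(k-1)$ | $e(k-1)$ | $e$ |
| Nested, with certainty | $\min\{4(k-1),\,(e+o(1))k\}$ | $\max\{4,\,e(k-1)\}$ | $4$ |

Here "efficient" means expected polynomial time. The lower bounds for efficient algorithms assume the Unique Games Conjecture (UGC) and $\mathrm{NP}\neq\mathrm{RP}$. A proof of the UGC has recently been announced [15]; we keep it as an explicit hypothesis.

Our main result is the lower bound $e(k-1)$. A standard doubling argument turns an $\alpha$-approximation into a nested algorithm with expected ratio $e\alpha$. Each factor is needed on some instance, but it is far from clear that both are needed on the same instance. We prove that they are. We do not know of an earlier problem with constant $\alpha>1$ for which this product has been shown to be optimal. The proof builds instances with arbitrarily many essentially disjoint cheap solutions, on which it is still hard to find any cheap solution.

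Our second result concerns guarantees that hold with certainty, as in [17]. Doubling then loses a factor 4, which is unavoidable for $k=2$. We show that the loss tends to $e$ as $k$ grows.

Finally, for lists of size at most $s$ we give an $(s+1)$-approximation for any $k$ and $\gamma$. Under the UGC, it is NP-hard to do better when $k$ is unrestricted.

## 2 Preliminaries and related work

We write $[k]=\{1,\dots,k\}$, $|z|$ for the sum of the entries of a vector, $z\vee z'$ for the coordinatewise maximum, and $\Delta$ for the set of probability distributions on $[k]$. Algorithms may sample and compute with real numbers. Finite precision changes the ratios by arbitrarily small amounts.

**Prior algorithmic results.** With one color per hyperedge, $(2-2/k)$-approximations are known for ECC [9, 18] and SPECC [17]. Without node deletions, our problem is a form of the hypergraph labeling problem of Chekuri and Ene [2]. The threshold $k-1$ for that problem is due to Ene and Vondrák [6] and Mirzakhani and Vondrák [13], and we do not claim it as new.

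**Incremental approximation.** The factors $4$ and $e$ come from online bidding [4]. Plaxton [16] and Lin et al. [12] use doubling to obtain nested solutions for facility location and other problems. Goel and Post [8] thin a sequence of solutions so that two costs change geometrically in opposite directions. Theorem 4 is a direct application of these ideas.

**Results that we use.** A *unique game* has a vertex set $U$, labels $[K]$, and constraints $(u,u',\pi)$, where $\pi$ is a permutation of $[K]$. Label sets $I_u\subseteq[K]$ satisfy the constraint if $\pi(I_u)\cap I_{u'}\neq\emptyset$.

**Fact 1** (Khot and Regev [10, Section 3]). *Assume the UGC. For all $\zeta>0$ and $t\in\mathbb N$, there is $K$ for which it is NP-hard to distinguish the following cases.*

- *YES: some assignment of single labels satisfies all constraints within a set of at least $(1-\zeta)|U|$ vertices.*
- *NO: no assignment of label sets of size at most $t$ satisfies all constraints within a set of at least $\zeta|U|$ vertices.*

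Let $\Omega$ be a finite set containing $0$. Two strings in $\Omega^K$ are *compatible* if in every coordinate they are equal or one of them is $0$.

**Fact 2** (Dinur, Mossel, and Regev [5]). *For every $\Omega$ and $\beta>0$, there is $t$ such that, for all $K$, each $A\subseteq\Omega^K$ can be assigned a set $I(A)$ of at most $t$ coordinates with these properties.*

- *Permuting the coordinates of $A$ permutes $I(A)$ accordingly. Applying a permutation of $\Omega$ to all entries does not change $I(A)$.*
- *If $A$ and $A'$ have density at least $\beta$ and no string of $A$ is compatible with a string of $A'$, then $I(A)\cap I(A')\ne\emptyset$.*

To obtain this form, take the symmetric Markov operator with $T(0,\omega)=T(\omega,0)=1/|\Omega|$ for all $\omega$, and $T(\omega,\omega)=1-1/|\Omega|$ for $\omega\ne0$. It is irreducible and aperiodic, and $\langle1_A,T^{\otimes K}1_{A'}\rangle=0$. By [5, Theorem 3.1], there are $d$ and $\delta>0$, depending only on $\Omega$ and $\beta$, such that some coordinate has degree-$d$ influence at least $\delta$ on both indicators. Let $I(A)$ consist of the at most $d/\delta$ coordinates with such influence on $1_A$.

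**Fact 3** (online bidding [4]). *For every $p<4$ there is $N$ with the following property. For each $J\subseteq[N]$ containing $N$, there is $t\in[N]$ such that the elements of $J$, up to and including the first that is at least $t$, sum to more than $pt$.*

**Fact 4** (Moser and Tardos [14]). *Consider bad events determined by independent random variables. Suppose each has probability at most $q$ and shares variables with at most $d$ others, where $eq(d+1)\le1$. Then resampling finds an outcome that avoids all of them, in an expected number of steps linear in the number of events.*

## 3 Soft-penalized clustering with multicolored hyperedges

An instance of ListSPECC is a hypergraph $H=(V,E)$ with a nonempty list $L(h)\subseteq[k]$ for each $h\in E$, and nonnegative weights $w$ on $V\cup E$. Let $s=\max_h|L(h)|$. We call the elements of $V\cup E$ *items*. Deleting a set $D$ of items costs
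$$\mathrm{cost}_\gamma(D)=w(D\cap E)+\gamma\,w(D\cap V).$$
The set $D$ is *feasible* if the remaining nodes can be colored so that every remaining hyperedge is satisfied. A hyperedge with no remaining nodes counts as satisfied. The minimum cost is $\mathrm{OPT}(\gamma)$. When $s=1$, this is SPECC.

Let $G$ be the node–hyperedge incidence graph, and put $L(v)=[k]$ for every node $v$. A set of items is *consistent* if their lists have a common color. Then $D$ is feasible exactly when every component of $G-D$ is consistent. In particular, supersets of feasible sets are feasible.

**Property 1.** Given $0\le\gamma_1<\dots<\gamma_n$, a *nested algorithm* returns feasible sets $D_1,\dots,D_n$ with
$$D_t\cap E\subseteq D_{t+1}\cap E,\qquad D_{t+1}\cap V\subseteq D_t\cap V .$$
Following [17], it is a *nested $p$-approximation* if it always achieves $\mathrm{cost}_{\gamma_t}(D_t)\le p\,\mathrm{OPT}(\gamma_t)$ for all $t$. It is a *nested $p$-approximation in expectation* if each of these inequalities holds in expectation.

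### 3.1 An LP relaxation

Each item $u$ has a vector $z_u\in\mathbb R_{\ge0}^k$ supported on $L(u)$, and is deleted to the extent $x_u$:
$$\begin{aligned}
\mathrm{LP}(\gamma)=\min\quad&\textstyle\sum_{h\in E}w(h)x_h+\gamma\sum_{v\in V}w(v)x_v\\
\text{s.t.}\quad&x_u=1-|z_u|\ge0&&\text{for all items }u,\\
&|z_v\vee z_h|\le1&&\text{for all }v\in h\in E.
\end{aligned}\tag{1}$$
This is a linear program after adding variables for the maxima. It is a relaxation: set $z_u=0$ for deleted items, and otherwise let $z_u$ be the unit vector of a color common to the component of $u$.

Associate with $u$ the simplex $\Delta_u=\{p\in\Delta:p\ge z_u\}$. Its $\ell_1$-diameter is $2x_u$, and adjacent items have intersecting simplices. To *cut* a continuous function $f:\Delta\to\mathbb R$ at $\theta$ is to delete all items with
$$\min_{\Delta_u}f<\theta\le\max_{\Delta_u}f .$$
Every other item is *below* the cut ($f<\theta$ on $\Delta_u$) or *above* it ($f\ge\theta$ on $\Delta_u$).

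**Observation 1.** *No item below a cut is adjacent to an item above it. If $\theta$ is uniform on an interval of length $\ell$, and $f$ varies by at most $y$ on $\Delta_u$, then $u$ is deleted with probability at most $y/\ell$.*

### 3.2 Rounding the relaxation

We round cumulative sums at a common threshold, as Chekuri et al. [3] do for labeling on a line.

**Algorithm 1** (rounding for LP (1)).

1. Solve LP (1). If $s+1<k-1$, add an unused color at each end of the color order.
2. Draw $\rho$ uniformly from $(0,1]$. For every color $c$ except the last, cut $f_c(p)=\sum_{i\le c}p_i$ at $\rho$.
3. Label each surviving item $u$ with the first color $c$ such that $f_c\ge\rho$ on $\Delta_u$.
4. Restore each deleted node unless two of its surviving hyperedges have different labels.

Write $Z_u^c=\sum_{i\le c}z_u^i$ and $\alpha=\min\{k-1,s+1\}$.

**Lemma 1.** *The deleted set is feasible both before and after Step 4. Step 2 deletes a hyperedge $h$ with probability at most $(s+1)x_h$. Without the two added colors, it deletes each item $u$ with probability at most $(k-1)x_u$.*

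*Proof.* Each function that we cut has range $[Z_u^c,Z_u^c+x_u]$ on $\Delta_u$. If $u$ has a label $c$ that is neither first nor last, then
$$Z_u^{c-1}+x_u<\rho\le Z_u^c,\tag{2}$$
so $z_u^c>0$. If $c$ is first, then $0<\rho\le z_u^c$. If $c$ is last, then $1-z_u^c<\rho\le1$. In each case $c\in L(u)$. Adjacent survivors have equal labels by Observation 1, and Step 4 joins only components with equal labels. This proves feasibility.

Step 2 deletes $u$ when $\rho\in\bigcup_c(Z_u^c,Z_u^c+x_u]$. Without added colors there are $k-1$ such intervals. For a hyperedge, at most $s+1$ of the intervals are distinct. ∎

**Lemma 2.** *If the two colors are added, a node $v$ remains deleted with probability at most $(s+1)x_v$.*

*Proof.* Let $A$ be a set of $s$ original colors on which $z_v$ is largest, and let $\tau$ be the mass of $z_v$ outside $A$. For each $h\ni v$, the constraint $|z_v\vee z_h|\le1$ gives
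$$x_h\ge\textstyle\sum_{c\notin L(h)}z_v^c\ge\tau\qquad\text{and}\qquad z_h^c\le z_v^c+x_v\ \text{ for all }c.$$
The added colors are never labels. So if $h$ survives with label $c$, then (2) gives $\tau<\rho\le1-\tau$ and $z_h^c>\tau$.

*Case $\tau\le2x_v$.* Group the intervals $(Z_v^c,Z_v^c+x_v]$ by the number of colors of $A$ that are at most $c$. This covers them by $s+1$ intervals of total length $(s+1)x_v+\tau$. Each has length at least $x_v$, the first starts at $0$, and the last ends at $1$. Restricting $\rho$ to $(\tau,1-\tau]$ therefore reduces the total by at least $2\min\{\tau,x_v\}\ge\tau$.

*Case $\tau>2x_v$.* A label $c\notin A$ on a hyperedge at $v$ must satisfy $z_v^c>\tau-x_v>\tau/2$. At most one color outside $A$ does so. Hence only $s+1$ colors can ever be labels at $v$. If labels $c<c'$ both occur, then the cut of $f_c$ deletes $v$, which has probability $x_v$. A union bound finishes the proof. ∎

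**Theorem 3.** *In deterministic polynomial time, one can find a feasible set of cost at most $\alpha\cdot\mathrm{LP}(\gamma)$.*

*Proof.* Lemmas 1 and 2 give this bound in expectation. There are polynomially many distinct outcomes as $\rho$ varies, so we can take the best. ∎

## 4 Algorithms with nested deletions

A *chain* is a sequence of feasible sets whose hyperedges grow and whose nodes shrink. Any feasible sets $X_1,\dots,X_n$ generate a chain, their *closure*:
$$C_i=\bigcup_{j\le i}(X_j\cap E)\ \cup\ \bigcup_{j\ge i}(X_j\cap V).$$

**Observation 2.** *Choosing the first cheapest member of a chain for each $\gamma$ gives a nested family.*

Indeed, for $i<j$ the difference $\mathrm{cost}_\gamma(C_j)-\mathrm{cost}_\gamma(C_i)$ is nonincreasing in $\gamma$.

### 4.1 Nesting by doubling

**Theorem 4.** *ListSPECC has a polynomial-time nested $4\alpha$-approximation and a polynomial-time nested $e\alpha$-approximation in expectation. With unlimited time, the factor $\alpha$ can be dropped.*

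*Proof.* For each $\gamma_t$, take a solution $F_t$ from Theorem 3, or an optimal solution if time is unlimited. Fix $b>1$ and draw $\phi$ uniformly from $[0,1)$. Round both entries of $(w(F_t\cap E),w(F_t\cap V))$ up to the grid $\{0\}\cup\{b^{m+\phi}:m\in\mathbb Z\}$.

Keep one solution for each coordinatewise minimal rounded pair $(\hat R_i,\hat B_i)$. Order them so that $\hat R_i$ strictly increases and $\hat B_i$ strictly decreases. By summing geometric series, their closure satisfies
$$\mathrm{cost}_\gamma(C_i)\le\tfrac b{b-1}(\hat R_i+\gamma\hat B_i).$$
The rounded pair of each $F_t$ is at least one of the kept pairs. Rounding multiplies a number by at most $b$, and by $(b-1)/\ln b$ in expectation. Observation 2 now gives the factor $4$ for $b=2$, and the expected factor $e$ for $b=e$. ∎

### 4.2 Approaching the factor $e$ with certainty

If an instance consisted of many small independent pieces, each piece could use its own offset $\phi$, and the total cost would concentrate around its mean. The next lemma creates such pieces at a cost much smaller than $k$ times the LP value.

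**Lemma 5.** *Given $\gamma$, a measure $\mu$ on the items, and $\eta\in(0,\frac12)$, one can find in polynomial time a set $S$ with*
$$\mathrm{cost}_\gamma(S)=O\big(k^{3/4}\log(1/\eta)\big)\,\mathrm{LP}(\gamma)$$
*such that each component of $G-S$ is consistent or has at most an $\eta$ fraction of the measure.*

*Proof.* Fix an optimal LP solution and points $p_u\in\Delta_u$, and put $r=k^{-1/4}$. Consider a set $J$ of items with LP cost $\Lambda$, and normalize so that $\mu(J)=1$. We show how to spend $O(k^{3/4})\Lambda$ so that every inconsistent component left in $J$ has measure at most $49/50$. Recursing on these components to depth $O(\log(1/\eta))$ proves the lemma, because the sets at each depth are disjoint.

*Case 1: for some $p^*\in\{p_u:u\in J\}$, the items with $\|p_u-p^*\|_1\le r$ have measure at least $\frac12$.* Cut $\|p-p^*\|_1$ at a uniform threshold in $(r,2r]$. The expected cost is at most $2\Lambda/r$, and the items above have measure at most $\frac12$. We now make all components below this cut consistent. Each item below has $x_u\le2r$, and hence $\|z_u-p^*\|_1\le4r$.

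Call $c$ *large* if $p_c^*\ge1/(2k)$. Choose a large color $c$ with probability proportional to $p_c^*$. This probability is at most $2p_c^*$. Cut $p_c$ at a uniform threshold in $(0,p_c^*/2]$. All items above this second cut have $c$ on their lists.

An item $u$ can fail to be above only if $c$ belongs to $A_u=\{c\text{ large}:z_u^c<p_c^*/2\}$. We have $\sum_{c\in A_u}p_c^*\le8r$, so $|A_u|\le16rk$. Thus $u$ is deleted with probability at most $4|A_u|x_u\le64rkx_u$, and is below with probability at most $16r$. Apply Step 2 of Algorithm 1, without added colors, to the items below the second cut. The total expected cost is at most $(2/r+80rk)\Lambda$.

*Case 2: there is no such point.* For independent $u,u'\sim\mu$, we have $\|p_u-p_{u'}\|_2\ge r/\sqrt k$ with probability at least $\frac12$. Let $\sigma\in\{\pm1\}^k$ have uniform, four-wise independent entries. The Paley–Zygmund inequality gives $\Pr[|\langle\sigma,d\rangle|\ge\|d\|_2/2]\ge3/16$ for every $d$. So for some $\sigma$, the function $f(p)=\langle\sigma,p\rangle$ satisfies
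$$\Pr_{u,u'}\big[|f(p_u)-f(p_{u'})|\ge r/(2\sqrt k)\big]\ge3/32 .$$
Let $a$ and $b$ be the lower and upper $\frac1{50}$-quantiles of $f(p_u)$. Since $4/50<3/32$, we have $b-a\ge r/(2\sqrt k)$. Cut $f$ at a uniform threshold in $(a,b]$. Each side has measure at most $49/50$, and the expected cost is at most $4\sqrt k\Lambda/r$.

In both cases there are polynomially many distinct outcomes, so we can enumerate them. ∎

A set supplied by Lemma 5 is affordable only for a limited range of penalties. The pieces and their offsets must therefore change with $\gamma$. We make the changes at random scales, so that little weight changes its offset at any one scale.

**Theorem 6.** *For every $\varepsilon>0$, there are a constant $C_\varepsilon$ and a nested $\big((e+\varepsilon)k+C_\varepsilon k^{3/4}\big)$-approximation for ListSPECC that runs in expected polynomial time.*

*Proof.* We assume $\varepsilon<\frac12$ and prove the bound with $O(\varepsilon)$ in place of $\varepsilon$. The penalty $\gamma=0$ is handled by deleting all nodes. If $\mathrm{LP}(\gamma_t)=0$ for a positive $\gamma_t$, then Theorem 3 gives one solution that is optimal for all penalties. So assume that all $\gamma_t$ and $\mathrm{LP}(\gamma_t)$ are positive.

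*Step 1: candidates.* Let $F_t$ be the solution of Theorem 3 for $\gamma_t$. Define its *sizes* by
$$R_t=w(F_t\cap E)+\varepsilon k\,\mathrm{LP}(\gamma_t),\qquad B_t=w(F_t\cap V)+\varepsilon k\,\mathrm{LP}(\gamma_t)/\gamma_t .$$
Then $R_t+\gamma_tB_t\le(1+2\varepsilon)k\,\mathrm{OPT}(\gamma_t)$. Round the sizes up to powers of $1+\varepsilon$, keep one candidate for each minimal pair, and renumber so that
$$R_{i+1}\ge(1+\varepsilon)R_i,\qquad B_{i+1}\le B_i/(1+\varepsilon).$$
By Observation 2, it suffices to find a chain with
$$w(C_i\cap E)\le\kappa R_i,\qquad w(C_i\cap V)\le\kappa B_i,\qquad\kappa=e+O(\varepsilon)+O_\varepsilon(k^{-1/4}).\tag{3}$$

*Step 2: a grid with changing offsets.* Let $T=\lceil1/\varepsilon\rceil$. For each *block* $b\in\mathbb Z$, draw a *seed* $(\tau_b,\phi_b)$ uniformly from $\{bT,\dots,bT+T-1\}\times[0,1)$. The grid consists of all $e^y$ such that, for some $b$,
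$$y=\tau_b\qquad\text{or}\qquad y\in(\phi_b+\mathbb Z)\cap[\tau_b,\tau_{b+1}).$$
Consecutive grid points have ratio at most $e$. If $\hat R$ is the least grid point that is at least $R$, then
$$\mathbb E\Big[\sum_{\text{grid points }g\le\hat R}g\Big]\le(e+5/T)R.\tag{4}$$
To see this, condition on all the $\tau_b$, and suppose $\ln R\in[\tau_b,\tau_{b+1})$. The points above $e^{\tau_b}$ contribute at most $eR$ in expectation, by the calculation in Theorem 4. For $b'\le b$, the points in $(e^{\tau_{b'-1}},e^{\tau_{b'}}]$ contribute at most $3e^{\tau_{b'}}$. Each integer equals some $\tau_{b'}$ with probability $1/T$, and summing a geometric series gives (4).

Call $b$ *near* $R$ if $|bT-\ln R|\le3T$. At most seven blocks are near $R$, and their seeds determine the grid in $[R/e,eR]$.

*Step 3: two grids for each item.* Each item will have an *edge grid* for the sizes $R_i$ and a *node grid* for the sizes $B_i$. The *blocks of candidate $i$* are the edge blocks near $R_i$ and the node blocks near $B_i$. A candidate has at most 14 blocks, and a block belongs to $O_\varepsilon(1)$ candidates.

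For an edge block $b$, let $j(b)$ be the last candidate it belongs to. For a node block, take the first. Whenever $b$ is a block of $i$,
$$R_{j(b)}\le e^{6T}R_i,\qquad B_{j(b)}\le e^{6T}B_i.\tag{5}$$

Let $\mu_i$ give mass $w(u)/R_i$ to each $u\in F_i\cap E$ and mass $w(u)/B_i$ to each $u\in F_i\cap V$. Fix a small $\eta=\eta(\varepsilon)$, chosen in Step 5. For each block $b$ that belongs to a candidate, apply Lemma 5 with the penalty of candidate $j(b)$ and the sum of the measures of all candidates that $b$ belongs to. This sum has mass $O_\varepsilon(1)$. We therefore obtain a set $S_b$ such that every inconsistent component of $G-S_b$ has mass at most $\eta$, and
$$w(S_b\cap E)\le O_\varepsilon(k^{-1/4})R_{j(b)},\qquad w(S_b\cap V)\le O_\varepsilon(k^{-1/4})B_{j(b)}.\tag{6}$$

Draw an independent seed for block $b$ on each component of $G-S_b$, and on each item of $S_b$. For blocks that belong to no candidate, any independent seeds will do. Every item now has two independent grids distributed as in Step 2.

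*Step 4: the chain.* Each item $u$ rounds all sizes up to its own grids, obtaining pairs $(\hat R_i^u,\hat B_i^u)$. It *selects* candidate $l$ if the pair of $l$ is minimal and $l$ is the first candidate with that pair. This depends only on the grid intervals that contain $R_l$ and $B_l$, and hence only on the seeds of $u$ for the blocks of $l$.

Let $a(u,i)$ be the first candidate selected by $u$ whose pair is at most the pair of $i$. It lies in
$$\mathcal N(i)=\{l:R_l\le eR_i,\ B_l\le eB_i\}.$$
Let $S(i)$ be the union of the sets $S_b$ over all blocks of all candidates in $\mathcal N(i)$. The seeds for these blocks determine $a(u,i)$, so $a(\cdot,i)$ is constant on each component of $G-S(i)$.

Let $F_l'$ consist of the items of $F_l$ that lie in an inconsistent component of $G-S_b$ for every block $b$ of $l$. Define
$$X_i=S(i)\cup\{u:u\in F'_{a(u,i)}\}.$$
To check feasibility, consider a component $J$ of $G-S(i)$ on which $a(\cdot,i)=l$. If $J$ lies in a consistent component of $G-S_b$ for some block $b$ of $l$, then $J$ is consistent. Otherwise $X_i$ contains $J\cap F_l$, and $F_l$ is feasible. Let $C_1,C_2,\dots$ be the closure of $X_1,X_2,\dots$.

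*Step 5: the cost.* We bound $w(C_i\cap E)$; the argument for nodes is symmetric. By (5), each $S_b$ used in $S(1),\dots,S(i)$ has $R_{j(b)}\le e^{6T+1}R_i$. Each candidate equals $j(b)$ for at most 14 blocks. By (6) and the geometric growth of the sizes, these sets contribute $O_\varepsilon(k^{-1/4})R_i$.

The other hyperedges of $C_i$ weigh at most $\sum_lR_lY_{l,i}$, where
$$Y_{l,i}=\mu_l\big(\{u\in F_l'\cap E:\ u\text{ selects }l,\ \hat R_l^u\le\hat R_i^u\}\big)\in[0,1].$$
The event that $u$ selects $l$ and $\hat R_l^u\le\hat R_i^u$ has the same probability $q_{l,i}$ for every $u$. Thus $\mathbb EY_{l,i}\le q_{l,i}$. The candidates selected by one item have distinct rounded edge sizes, so (4) gives
$$\textstyle\sum_lR_lq_{l,i}\le(e+5\varepsilon)R_i .$$

Terms with $R_l>eR_i$ vanish. Terms with $R_l\le\varepsilon^2R_i$ total at most $2\varepsilon R_i$. At most $m=O_\varepsilon(1)$ values of $l$ remain. For each of them, call the event $Y_{l,i}>q_{l,i}+\varepsilon/m$ *bad*. Define bad events for nodes in the same way. If none occurs, (3) holds.

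The condition $\hat R_l^u\le\hat R_i^u$ says that the last grid point strictly below $R_l$ is also strictly below $R_i$. So $Y_{l,i}$ depends only on seeds for the blocks of $l$. The contributions of two items of $F_l'$ are independent unless the items share a component of $G-S_b$ for one of these blocks. Such a component is inconsistent, so it has $\mu_l$-mass at most $\eta$. Hence $\operatorname{Var}Y_{l,i}\le14\eta$, and each bad event has probability at most $14\eta m^2/\varepsilon^2$.

Each bad event shares seeds with $O_\varepsilon(1)$ others, and this number does not depend on $\eta$. For small enough $\eta$, Fact 4 finds seeds that avoid all bad events. ∎

## 5 Matching lower bounds

We first show that many disjoint solutions force nested algorithms to lose a factor $e$. We then construct an integrality gap with many disjoint fractional solutions, and convert it to a hardness result.

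### 5.1 Pricing disjoint solutions

Let $H$ be an instance whose hyperedges have weights $\mu$ and are partitioned into classes $E_1,\dots,E_N$. Given prices $a_1,\dots,a_N$ and large numbers $M$ and $W$, define the *priced instance* $H^*$ as follows.

1. Give each $h\in E_j$ the weight $a_j\mu(h)$.
2. For each $h\in E_j$, add a node $o_h$ of weight $M^{-2j}\mu(h)$.
3. Add a hyperedge $\{o_h\}$ with list $L(h)$, and a hyperedge $\{o_h,v\}$ with list $[k]$ for each $v\in h$.
4. Give the original nodes and the added hyperedges weight $W$. Call these items *heavy*.

We use the penalties $\gamma_t=M^{2t-1}$ for $t\in[N]$. The added hyperedges impose the same constraint as $h$ while $o_h$ survives, and impose nothing once it is deleted. So a set without heavy items is feasible exactly when the hyperedges $h$ for which it contains both $h$ and $o_h$ form a feasible set for $H$.

The next proof adapts the lower bound for randomized bidding [4].

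**Lemma 7.** *Let $\varepsilon>0$ and $a_j=(1+\varepsilon)^j$. Suppose every feasible set of hyperedges of $H$ has weight at least $g$. There are $\lambda_1,\dots,\lambda_N>0$ with $\sum_t\lambda_ta_t=N\varepsilon+1$ such that, for $M\ge M_0(\varepsilon,N)$ and $W\ge W_0(\varepsilon,N,g)$, every nested family for $H^*$ satisfies*
$$\sum_t\lambda_t\,\mathrm{cost}_{\gamma_t}(D_t)\ge Neg\ln(1+\varepsilon).$$

*Proof.* Define $\lambda$ by $\sum_{t\ge\tau}\lambda_t=(1+\varepsilon)^{1-\tau}$ for $\tau\in[N]$. Then $\lambda_ta_t=\varepsilon$ for $t<N$, and $\lambda_Na_N=1+\varepsilon$. Put $\nu=e\ln(1+\varepsilon)$. Take $M\ge1$ and $W$ large enough that $\lambda_tM\ge\nu$ and $\lambda_tW\ge N\nu g$ for all $t$.

If a heavy item is ever deleted, we are done. Otherwise, each set $X_t=\{h:h,o_h\in D_t\}$ has $\mu(X_t)\ge g$. It suffices to charge $\nu\mu(h)$ to the left side for every pair $(h,t)$ with $h\in X_t$.

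Fix $h\in E_j$. For each such $t>j$, the node $o_h$ contributes at least $\lambda_tM\mu(h)\ge\nu\mu(h)$. If there are such times $t\le j$, let $\tau$ be the first, so that there are at most $m=j-\tau+1$ of them. By nestedness, $h$ stays deleted from time $\tau$ on. It contributes at least
$$(1+\varepsilon)^{1-\tau}a_j\mu(h)=(1+\varepsilon)^m\mu(h)\ge m\nu\mu(h),$$
where we used $e^y\ge ey$. ∎

**Theorem 8.** *Even with two colors and unlimited time, there is no nested $p$-approximation for $p<4$, and no nested $p$-approximation in expectation for $p<e$.*

*Proof.* Let $H$ be a path with unit-weight edges $h_1,\dots,h_N$ and classes $E_j=\{h_j\}$. Set $L(h_1)=\{1\}$ and $L(h_N)=\{2\}$, and give all other edges the list $\{1,2\}$. Each $\{h_t\}$ is feasible and the empty set is not. Thus $g=1$ and $\mathrm{OPT}(\gamma_t)\le a_t+1/M$ in $H^*$. Lemma 7 gives the bound $e$ as $\varepsilon\to0$, $N\varepsilon\to\infty$, and $M\to\infty$.

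Now let $p<p'<4$. Take $N$ from Fact 3 for $p'$, and use the prices $a_j=j$. For large $M$ and $W$, a $p$-approximate solution at $\gamma_t$ costs at most $p't$. It can delete no heavy item and no $o_{h_j}$ with $j<t$. So the largest index $j(t)$ of an edge it deletes is at least $t$. In a nested family, $D_t$ contains the edges with indices $j(1)\le\dots\le j(t)$. The set $J=\{j(t):t\in[N]\}$ then contradicts Fact 3. ∎

### 5.2 An integrality gap with many disjoint fractional solutions

Mirzakhani and Vondrák [13] obtain a gap of $k-1$ on a subdivided simplex by a counting argument. We use a product of $N$ such simplices, in which class $j$ moves only the $j$th factor. The key is to weight the product by the law of $N$ samples from a *common* random distribution. A weighted count is then available in each factor, and the $N$ counts add up exactly.

**Lemma 9.** *For all $k\ge2$, $N\ge1$, and $\varepsilon>0$, there is an instance with $k$ colors and hyperedge classes $E_1,\dots,E_N$ such that:*

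*(a) for each $j$, LP (1) has a rational solution of cost at most $1+\varepsilon$ in which $x$ vanishes outside $E_j$;*

*(b) every feasible set of hyperedges has weight at least $k-1-\varepsilon$.*

*Proof.* Choose a rational $\delta\in(0,1/k)$ with $1/(1-k\delta)\le1+\varepsilon$. Let $q$ be a large integer with $\delta q$ integral. Let $\mathcal M_q$ be the set of nonnegative integer $N\times k$ matrices whose rows all sum to $q$. Write $\mathbf 1_{jc}$ for the matrix with a single $1$, in position $(j,c)$, and write $Y_c=\sum_jy_{jc}$ for the column sums of $y$.

The node set is $\mathcal M_{q+1}$. For $y\in\mathcal M_q$ and $j\in[N]$, class $E_j$ contains the hyperedge
$$h_j(y)=\Big\{y+\sum_{i\ne j}\mathbf 1_{i1}+\mathbf 1_{jc}:c\in[k]\Big\},$$
with the nonempty list $L(y)=\{c:Y_c\ge\delta q\}$.

Draw $p$ uniformly from $\Delta$, and let each row of $y$ count $q$ independent samples from $p$. By the Dirichlet integral, $y$ has probability
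$$\psi(y)=\prod_{j}\frac{(\sum_cy_{jc})!}{\prod_cy_{jc}!}\cdot\frac{(k-1)!\,\prod_cY_c!}{(\sum_cY_c+k-1)!}.$$
The same formula defines a probability distribution for any prescribed row sums. Give $h_j(y)$ the weight $q\psi(y)$, so that each class has weight $q$.

*Proof of (a).* Fix $j$. For a matrix $y$, let $b(y)$ be the vector with entries $\max\{y_{jc}-\delta q,0\}$. Give each node $v$ the vector $z_v=b(v)/|b(v)|$. For $i\ne j$, all nodes of $h_i(y)$ have the same vector, which we also give to $h_i(y)$.

Give $h_j(y)$ the vector $b(y)/(|b(y)|+1)$. Each of its nodes $v$ has $b(v)\ge b(y)$ and $|b(v)|\le|b(y)|+1$, so the incidence constraints hold. All hyperedge vectors are supported on their lists. Since $|b(y)|\ge(1-k\delta)q$, the cost is at most $1/(1-k\delta)$.

*Proof of (b).* Let $D\subseteq E$ be feasible, and fix a coloring that shows this. The hyperedges $h_1(y),\dots,h_N(y)$ share the node $y+\sum_i\mathbf 1_{i1}$. So those that survive have a common color $c(y)\in L(y)$. If none survives, choose $c(y)\in L(y)$ arbitrarily. With $c=c(y)$, define
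$$r_j(y)=\frac{y_{jc}}q\cdot\frac{Nq+k-1}{Y_c}.$$
This equals $\psi(y-\mathbf 1_{jc})/\psi(y)$ when $y_{jc}>0$. For every $y$,
$$\sum_jr_j(y)=N+\frac{k-1}q.\tag{7}$$

Fix $j$. We claim that $y\mapsto y-\mathbf 1_{j,c(y)}$ is injective on the matrices for which $h_j(y)$ survives and $y_{j,c(y)}>0$. Suppose $y\ne y'$ have the same image, and put $c=c(y)$ and $c'=c(y')$. Then $c\ne c'$ and $y+\mathbf 1_{jc'}=y'+\mathbf 1_{jc}$. So $h_j(y)$ and $h_j(y')$ share a node but have different colors, a contradiction.

All images have the same row sums, so their probabilities add up to at most one. That is,
$$\mathbb E_{y\sim\psi}\big[r_j(y)\,1\{h_j(y)\notin D\}\big]\le1 .$$
Summing over $j$ and subtracting from (7) gives
$$\sum_j\mathbb E_{y\sim\psi}\big[r_j(y)\,1\{h_j(y)\in D\}\big]\ge\frac{k-1}q.\tag{8}$$

By Hoeffding's inequality, all entries satisfy $|y_{jc}-qp_c|\le q^{2/3}$, except with probability at most $2Nk\exp(-2q^{1/3})=o(1/q)$. When they do, $Ny_{jc}\le Y_c+2Nq^{2/3}$. Since $Y_{c(y)}\ge\delta q$, we then have $r_j(y)\le1+o(1)$ uniformly. In all cases $r_j(y)\le N+k$. Multiplying (8) by $q$ therefore gives
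$$(1+o(1))\,w(D)+o(1)\ge k-1,$$
with error terms independent of $D$. Taking $q$ large proves (b). ∎

### 5.3 From gaps to hardness

Converting an LP gap to Unique Games hardness is an established method [7, 11]. We need a version that preserves several fractional solutions at once.

**Lemma 10.** *Fix $\eta\in(0,1)$ and an instance $H$ in which every feasible set of hyperedges has weight at least $g$. Fix rational solutions $(z^j,x^j)$ of LP (1), for $j\in[N]$, with $x^j$ vanishing on nodes. Consider instances $H'$ whose hyperedges are copies of those of $H$, where the copies of $h$ have list $L(h)$ and share the weight $w(h)$ equally. Assuming the UGC, it is NP-hard to distinguish the following cases.*

- *YES: for each $j$, some feasible set of hyperedges of $H'$ contains at most an $x_h^j+\eta$ fraction of the copies of every $h$.*
- *NO: every feasible set of hyperedges of $H'$ has weight at least $(1-\eta)g$.*

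*Proof.* Let $Q\ge2/\eta$ be a common denominator of the solutions. Choose maps $\sigma_h^j:[Q]\to L(h)\cup\{*\}$ whose color frequencies are given by $z_h^j$. The frequency of $*$ is then $x_h^j$.

If $h$ and $h'$ overlap, then $z_h^j$ and $z_{h'}^j$ are both at most the vector of a shared node. Hence $|z_h^j\vee z_{h'}^j|\le1$. We can therefore pair the inputs of $\sigma_h^j$ with those of $\sigma_{h'}^j$ so that paired values are equal unless one is $*$. To do so, first pair as many equal colors as possible. The inequality says that each side has enough stars for the remaining colors on the other side.

Let $\Omega=\{0\}\cup[Q]^N$. Extend $\sigma_h^j$ to $\Omega$ by reading the $j$th component and setting $\sigma_h^j(0)=*$. The product of the pairings is a permutation $P_{hh'}$ of $\Omega$ that fixes $0$. For all $j$ and $\omega$, the values $\sigma_h^j(\omega)$ and $\sigma_{h'}^j(P_{hh'}\omega)$ are equal unless one is $*$.

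*The reduction.* Put $\beta=\eta/(2k)$ and $\zeta=\eta/(2k^2|E|^2)$. Take $t$ from Fact 2, and a unique game from Fact 1 with parameters $\zeta$ and $2t$. The copies of $h$ are the triples $(u,h,\xi)$ with $u\in U$ and $\xi\in\Omega^K$. Each has a private node.

For every constraint $(u,u',\pi)$ and every ordered pair of distinct overlapping hyperedges $h,h'$, add a node shared by $(u,h,\xi)$ and $(u',h',\xi')$ whenever the strings $(P_{hh'}\xi_i)_i$ and $(\xi'_{\pi(i)})_i$ are compatible. The construction has polynomial size. A set of hyperedges is feasible exactly when the other hyperedges can be colored from their lists so that overlapping ones agree.

*Completeness.* Let the labeling $\ell$ satisfy all constraints within $U'$, where $|U'|\ge(1-\zeta)|U|$. Fix $j$. Give $(u,h,\xi)$ the color $\sigma_h^j(\xi_{\ell(u)})$, and delete it if this value is $*$ or if $u\notin U'$. Overlapping survivors agree, by the choice of $P_{hh'}$. The deleted fraction of the copies of $h$ is at most $x_h^j+1/|\Omega|+\zeta\le x_h^j+\eta$.

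*Soundness.* Fix a feasible set and a coloring of the survivors. Let $A_{u,h,c}$ be the set of $\xi$ for which $(u,h,\xi)$ survives with color $c$. Call it *dense* if its density is at least $\beta$. Say that $u$ has *conflict* $(h,c,h',c')$ if $h\ne h'$ overlap, $c\ne c'$, and both $A_{u,h,c}$ and $A_{u,h',c'}$ are dense.

Consider all vertices with a given conflict, and give each the label set
$$I_u=I(A_{u,h,c})\cup I(A_{u,h',c'}).$$
Let $(u,u',\pi)$ be a constraint between two of them. No hyperedge represented in $A_{u,h,c}$ overlaps one represented in $A_{u',h',c'}$. By Fact 2, some $i\in I(A_{u,h,c})$ has $\pi(i)\in I(A_{u',h',c'})$. So all constraints among these vertices are satisfied, and in the NO case there are fewer than $\zeta|U|$ such vertices.

There are at most $k^2|E|^2$ possible conflicts, so at least a $1-\eta/2$ fraction of the vertices have none. Fix such a vertex $u$. Give each $h$ a color for which $A_{u,h,c}$ is dense, if one exists. Overlapping colored hyperedges of $H$ agree, so the uncolored ones form a feasible set and weigh at least $g$. For each uncolored $h$, at least a $1-k\beta$ fraction of the triples $(u,h,\xi)$ are deleted. The total deleted weight is at least $(1-\eta/2)^2g\ge(1-\eta)g$. ∎

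We can now prove the main theorem.

**Theorem 11.** *Assume the UGC and $\mathrm{NP}\ne\mathrm{RP}$. For every $k\ge2$ and $p<e(k-1)$, ListSPECC with $k$ colors has no nested $p$-approximation in expectation that runs in expected polynomial time. This holds even when the number of penalties is a constant depending on $k$ and $p$.*

*Proof.* Take a small rational $\varepsilon>0$, and put $N=\lceil\varepsilon^{-2}\rceil$ and $a_j=(1+\varepsilon)^j$. Let $H=(V,E)$ be the instance of Lemma 9. Choose $M\ge1/\varepsilon$ large enough for Lemma 7. Then choose $\eta\in(0,\varepsilon)$ with
$$\eta\,w(E)\,(a_N+M^{2N})\le\varepsilon .$$
Apply Lemma 10 to the $N$ solutions from Lemma 9(a). Copies inherit their classes. Form the priced instance of the result, with $W$ large enough for Lemma 7.

In the YES case, use the $t$th feasible set at penalty $\gamma_t$, together with the corresponding nodes $o_h$. Since $x^t$ vanishes outside class $t$,
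$$\mathrm{OPT}(\gamma_t)\le(a_t+1/M)(1+\varepsilon)+\eta\,w(E)(a_N+M^{2N})\le(1+\varepsilon)^3a_t .$$
Let $\Phi=\sum_t\lambda_t\,\mathrm{cost}_{\gamma_t}(D_t)$. A nested $p$-approximation in expectation achieves
$$\mathbb E\Phi\le p(1+\varepsilon)^3(N\varepsilon+1).$$
In the NO case, Lemma 7 shows that every nested family has
$$\Phi\ge Ne(1-\varepsilon)(k-1-\varepsilon)\ln(1+\varepsilon).$$
As $\varepsilon\to0$, the ratio of the second bound to the first tends to $e(k-1)/p>1$. Fix $\varepsilon$ for which it exceeds one, and choose a rational threshold strictly between the bounds.

By Markov's inequality, $\Phi$ falls below the threshold with constant probability in the YES case. It never does so in the NO case. Stopping the algorithm after a large multiple of its expected running time preserves a constant success probability. This gives an RP algorithm for an NP-hard problem. ∎

The same reduction settles the dependence on list size for a single penalty.

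**Theorem 12.** *Assume the UGC. For a single penalty, it is NP-hard to approximate ListSPECC within any factor below $k-1$ when $k\ge3$ is fixed. For every $s\ge1$ and $p<s+1$, it is NP-hard to approximate within $p$ on lists of size $s$, when $k$ is a sufficiently large constant.*

*Proof.* Apply Lemma 10 with $N=1$ and small $\eta$. Set $\gamma=1$, and make each node heavier than all hyperedges together. Lemma 9 gives the first claim, which recovers the threshold of [6, 13].

For the second claim, let the nodes be the $(s+1)$-subsets of $[k]$. For each $s$-subset $A$, create a unit-weight hyperedge with list $A$ that contains all nodes $v\supset A$. Give every node and hyperedge $1/(s+1)$ times the indicator vector of its subset. This solves LP (1) at cost $\binom ks/(s+1)$.

Now map each surviving hyperedge $A$, with color $c$, to $A\setminus\{c\}$. If distinct $A$ and $A'$ had the same image, they would have different colors and share the node $A\cup A'$. So at most $\binom k{s-1}$ hyperedges survive. The gap is at least $(s+1)\big(1-\frac s{k-s+1}\big)$, which tends to $s+1$. ∎

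## 6 Conclusions

Multicolored hyperedges change what nested algorithms can achieve. The ratio 3 of [17] becomes impossible with lists of size two, even with unlimited time. Under the UGC and $\mathrm{NP}\ne\mathrm{RP}$, the loss from nestedness and the loss from computational hardness multiply, and the optimal expected ratio is exactly $e(k-1)$.

Two smaller gaps remain under these assumptions. For guarantees that hold with certainty, we have determined the optimal ratio for $k=2$ and asymptotically in $k$, but not for each fixed $k\ge3$. For lists of size at most $s\ge2$ and unrestricted $k$, Theorem 4 and Theorem 11 (with $k=s$) place the optimal expected nested ratio between $e(s-1)$ and $e(s+1)$.
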